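\documentclass[11pt]{article}
\usepackage[margin=1.09in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\nF}[1]{\lVert #1\rVert_F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Global Convergence and Generalization of Gradient Descent\\ with Weight Decay for Deep Residual Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that stochastic gradient descent with weight decay, applied end to end to a deep residual network of constant width, reaches the Bayes risk up to any prescribed accuracy whenever the regression function is the fixed point of a contraction that one block can represent. The input distribution is arbitrary, and the initial loss need not be small. For dissipative blocks, the depth, the sample size and the number of iterations are polynomial in all parameters. For unconstrained blocks, they are polynomial when a condition number is bounded. The targets include equilibrium networks, solution maps of elliptic linear systems and solutions of Bellman equations. The proof rests on a conservation law along the depth, which controls the gradient of the last layer at every approximately stationary point.
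\end{abstract}

\tableofcontents

\section{Introduction}

A deep network can express an iterative algorithm by letting each layer carry out one step. It is much less clear that gradient descent finds such an algorithm when all layers are trained together, on a loss that sees only the final output. The objective is not convex, and at fixed width the network cannot be replaced by its linearization. Cont, Rossier and Xu \cite{CRX} studied residual networks of constant width and large depth $L$, with residual scaling $L^{-1/2}$. They proved convergence of gradient descent for nearly orthogonal inputs and a small initial loss, and asked how the trained network generalizes.

We work in the same regime and prove a global result for the population risk. Suppose that the regression function satisfies $f(x)=F(x,f(x))$, where $F(x,\cdot)$ is a contraction that one residual block can represent. Such an $f$ can be far more complicated than $F$: it may invert a matrix, solve a dynamic program or evaluate a circuit of polynomial depth. We show that backpropagation with weight decay learns $f$ at a cost governed by the complexity of $F$. The method uses no layerwise training, no intermediate losses and no injected noise.

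\subsection{Convergence and learning guarantees for deep networks}

For networks whose width is polynomial in the number of samples, gradient descent reaches zero training loss while the network stays close to its linearization \cite{ALS,DLLWZ}. These arguments give the guarantees of a kernel method. In the mean-field limit of residual networks, global optimality has been obtained under assumptions on the convergence or on the support of the parameter distribution \cite{LMLLY,DCLW}. Chizat \cite{Chizat} shows that depth alone produces this limit, over bounded training horizons.

Closer to \cite{CRX}, local Polyak--\L{}ojasiewicz inequalities give convergence for very deep networks when the initial loss is small compared with an eigenvalue of a kernel matrix \cite{BPV1,BPV2,MWSB}. The number of parameters per layer then grows with the sample size. Gassiat and Suciu \cite{GS} remove the smallness assumption for the related problem of steering an elliptic or step-two nilpotent control system. The bounds given by their convergence criterion are exponential in the square root of the initial loss.

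A different line of work asks which deep functions can be learned. Allen-Zhu and Li \cite{AL} treat simultaneous training for a slowly growing number of layers. Abbe and Sandon \cite{AS} show that gradient descent can emulate any learning algorithm, if the network and its initial weights are built from that algorithm. Daniely \cite{Daniely} proves that residual networks learn label hierarchies of polynomial depth, and Ren et al.\ \cite{RDKL} treat random hierarchy models. Both of these results train one layer at a time.

Our proof borrows several ideas. That the Hamiltonian is constant along an extremal is classical in optimal control, and it has been used to describe trained residual networks in \cite{Owhadi,JK}. Rescaling of the depth variable is used in \cite{EGPZ} to bound the loss of \emph{global} minimizers. Drawing a guarantee from the possibility of adding a last block appears in \cite{HALS,Shamir,BGHKN}. Testing the residual against a monotone map is the principle behind \cite{KKKS,JN}. The new step is to turn the conservation law into a quantitative optimality statement for all approximate \emph{first-order} stationary points, at finite depth.

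\subsection{Contributions}

\begin{itemize}
\item \textbf{Stationary points.} For any data distribution, at any approximately stationary point $\alpha$ of the risk with weight decay $\gamma$, the residual of a sufficiently deep network has correlation at most $\gamma(1+\nF{\alpha})$ with every admissible block of unit norm (Theorem \ref{thm:stationary}). For fixed-point targets this bounds the excess risk.
\item \textbf{Global convergence in polynomial time.} With a decreasing weight decay, the last iterate has excess population risk at most $\epsilon$ (Theorem \ref{thm:main}). The depth, the number of samples and the number of iterations are polynomial in $1/\epsilon$, the width and a condition number $\kappa$, up to a factor $\epsilon^{-O(\omega\kappa)}$. Here $\omega$ measures how expansive a block can be, and $\omega=0$ for dissipative blocks.
\item \textbf{Size and regularity of the trained weights.} Their norm is $O(\kappa\log(1/\epsilon))$, which is the optimal order. After rescaling, they are Lipschitz in the layer index, uniformly in the depth (Proposition \ref{prop:limit}).
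\item \textbf{Examples.} We obtain distribution-free polynomial guarantees for equilibrium networks and elliptic linear systems with noisy labels, and for Bellman equations (Section \ref{sec:examples}). For convolutional equilibrium networks with bounded filter size and a fixed contraction factor, no constraint on the filters is needed.
\end{itemize}

\paragraph{Notations}
We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\ip{\cdot}{\cdot}$ for the corresponding inner product. The $\ell_r$ norm is $\|\cdot\|_r$, its operator norm is $\|\cdot\|_{r\to r}$, and $\|\cdot\|_\op=\|\cdot\|_{2\to2}$. For a sequence of matrices $\alpha=(\alpha_1,\dots,\alpha_L)$, set $\nF{\alpha}^2=\sum_k|\alpha_k|^2$. The symbol $D$ denotes the derivative in the hidden state.

\section{Residual networks}

Let $(x,y)$ be a random pair in $\mathcal X\times\R^d$. Fix measurable maps $h_0:\mathcal X\to\R^d$ and $\phi:\mathcal X\times\R^d\to\R^q$. The network with weights $\alpha_1,\dots,\alpha_L\in\R^{d\times q}$ is
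\begin{equation}\label{eq:net}
h_k=h_{k-1}+\delta\,\alpha_k\,\phi(x,h_{k-1}),\qquad k=1,\dots,L,
\end{equation}
with output $\widehat y=h_L$. A typical choice is $\phi(x,h)\propto(1,x,h,\sigma(h))$, with $\sigma$ applied coordinatewise.

As in \cite{CRX}, each block has one weight matrix and different layers have independent weights. There are two differences. First, the blocks may read the input $x$. Second, the activation comes before the matrix. The block $\sigma(\alpha_kh)$ of \cite{CRX} has $\alpha_k=O(L^{-1/2})$, so that network is within $O(L^{-1/2})$ of the linear case $\phi(x,h)=h$. The network \eqref{eq:net} remains nonlinear at any depth.

For $2\le p<\infty$ and $\gamma>0$, define
\[
\ell(z)=\tfrac12\|z\|_p^2,\qquad J(\alpha)=\E\,\ell(\widehat y-y),\qquad J^\gamma(\alpha)=J(\alpha)+\tfrac\gamma2\nF{\alpha}^2 .
\]
The mean-squared error is the case $p=2$. The weights of each layer lie in a closed convex cone $\K\subseteq\R^{d\times q}$, possibly the whole space, and $\Pi$ is the Euclidean projection on $\K$. With learning rate $\eta$ and weight decay $\gamma(t)$, gradient descent reads
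\begin{equation}\label{eq:gd}
A_k(t+1)=\Pi\Big(\big(1-\eta\gamma(t)\big)A_k(t)-\eta\,\nabla_{\alpha_k}\widehat J_t\big(A(t)\big)\Big),\qquad k=1,\dots,L,
\end{equation}
where $\widehat J_t$ is the average loss on $N$ fresh independent samples. We allow exact gradients, denoted by $N=\infty$. Taking the law of $(x,y)$ to be an empirical measure then gives full-batch training.

\begin{assumption}\label{ass:net}\
\begin{itemize}
\item[(i)] Smooth features: $|\phi(x,0)|\le1$, $\|D\phi(x,h)\|_\op\le1$ and $\|D\phi(x,h)-D\phi(x,h')\|_\op\le|h-h'|$.
\item[(ii)] Scaling factor: $\delta=L^{-1/2}$.
\item[(iii)] Bounded data: $|h_0(x)|\le1$ and $|y|\le1$.
\item[(iv)] Expansion rate: there are $r\in[2,\infty]$ and $\omega\in[0,1]$ such that, for all $x$, $h$ and all $a\in\K$ with $|a|\le1$,
\[
\|I+aD\phi(x,h)\|_{r\to r}\le1+\omega|a|+|a|^2 .
\]
\item[(v)] Initialization: $A(0)\in\K^L$ and $\nF{A(0)}\le1$.
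\end{itemize}
\end{assumption}

Condition (i) is a normalization, obtained by dividing $\phi$ by a constant. Condition (iv) always holds with $r=2$ and $\omega=1$. When it holds with $\omega=0$ we call the blocks \emph{dissipative}. This is so, with $r=2$, if the symmetric part of $aD\phi$ is negative semidefinite, since then $\|I+aD\phi\|_\op^2\le1+|a|^2$. It is also so, with $r=\infty$, if $aD\phi$ is diagonally dominant by rows with nonpositive diagonal. Constraints of these kinds are common in stable and implicit architectures \cite{HR,WK,JDPB}.

Condition (v) allows $A(0)=0$. It gives $\delta\sum_k|A_k(0)|\le1$ and hence $1+|h_L|\le2e$, so that
\begin{equation}\label{eq:init}
J(A(0))\le2e^2<15 .
\end{equation}

Our results on the excess risk use one more assumption.

\begin{assumption}\label{ass:target}
Either $p=2$, or $y$ is a function of $x$. Put $f(x)=\E[y\mid x]$. There are $a^*\in\K$ and $\mu>0$ such that, for almost every $x$ and all $h,h'$,
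\begin{equation}\label{eq:monotone}
\big\langle\nabla\ell(h-h'),\,a^*\phi(x,h)-a^*\phi(x,h')\big\rangle\le-\mu\|h-h'\|_p^2 .
\end{equation}
We fix any $\kappa\ge\max(1,|a^*|/\mu)$ and set $\epsilon_*=\frac1{2\mu^2}\,\E\|a^*\phi(x,f(x))\|_p^2$.
\end{assumption}

Recall that $\ip{\nabla\ell(z)}{z}=\|z\|_p^2$ and $\ip{\nabla\ell(z)}{v}\le\|z\|_p\|v\|_p$. Therefore \eqref{eq:monotone} holds whenever the block $F(x,h)=h+a^*\phi(x,h)$ is a $(1-\mu)$-contraction in $h$ for $\|\cdot\|_p$. The misspecification $\epsilon_*$ vanishes when $f(x)$ is its fixed point. Under Assumption \ref{ass:target}, $J$ is the sum of the Bayes risk and the excess risk
\[
\Ex(\alpha)=\tfrac12\,\E\|\widehat y-f(x)\|_p^2 .
\]

\section{Dynamics of the weights and the risk under gradient descent}

Assumption \ref{ass:net} is in force throughout this section. As in \cite{CRX}, $\alpha$ is a generic weight vector and $A(t)$ is an iterate. The central quantity is
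\begin{equation}\label{eq:S}
S(\alpha)=\max_{a\in\K,\ |a|\le1}\ -\E\big\langle\nabla\ell(\widehat y-y),\,a\,\phi(x,\widehat y)\big\rangle ,
\end{equation}
the largest rate at which one more block, appended to the network, could decrease the risk. It is a form of multicalibration error \cite{HKRR}.

Section \ref{sec:bounds} collects a priori bounds and shows that $S$ controls the excess risk. Section \ref{sec:conservation} proves that $S$ is small at approximately stationary points. Section \ref{sec:convergence} deduces global convergence, and Section \ref{sec:limit} describes the trained weights as $L\to\infty$.

\subsection{Bounds on the hidden states, the gradients and the excess risk}\label{sec:bounds}

Write $\phi_k=\phi(x,h_k)$ and $D\phi_k=D\phi(x,h_k)$. Backpropagation computes
\begin{equation}\label{eq:adjoint}
G_L=\nabla\ell(h_L-y),\qquad G_{k-1}=(I+\delta\alpha_kD\phi_{k-1})^\top G_k,
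\end{equation}
and gives
\[
\nabla_{\alpha_k}J=-\delta\,\Gamma_k,\qquad\text{where}\quad\Gamma_k=-\E\big[G_k\phi_{k-1}^\top\big].
\]
Let $\B_R=\{\alpha\in\K^L:\nF{\alpha}\le R\}$. All our estimates are expressed through one constant $M$, subject to
\begin{equation}\label{eq:admissible}
R\ge1,\qquad M\ge5\,p\,d\,R\,e^{2\omega R},\qquad L\ge M^{11}.
\end{equation}
In particular $M\ge p$ and $M\ge10R$. We will often use that $\delta\sum_k|\alpha_k|\le\nF{\alpha}$.

\begin{lemma}\label{lem:bounds}
Assume \eqref{eq:admissible}. For $\alpha\in\B_R$, every sample and every $k$, the quantities $|\phi_k|$, $|G_k|$ and $|h_L-y|$ are at most $M$, and
\begin{equation}\label{eq:increments}
|h_k-h_{k-1}|,\quad|\phi_k-\phi_{k-1}|,\quad|G_k-G_{k-1}|\ \le\ \delta M|\alpha_k| .
\end{equation}
Moreover, $\nabla J$ is $2M^6$-Lipschitz on $\B_R$.
\end{lemma}

The proof is in Appendix \ref{app:bounds}.

\begin{lemma}\label{lem:risk}
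Under Assumption \ref{ass:target}, every $\alpha$ satisfies $\Ex(\alpha)\le\epsilon_*+\kappa S(\alpha)$.
\end{lemma}

\begin{proof}
We may replace $y$ by $f=f(x)$ in \eqref{eq:S}, since either $\nabla\ell$ is linear or $y=f$. Testing with $a^*$ and using \eqref{eq:monotone},
\begin{align*}
|a^*|\,S(\alpha)&\ge\mu\,\E\|\widehat y-f\|_p^2-\E\big[\|\widehat y-f\|_p\,\|a^*\phi(x,f)\|_p\big]\\
&\ge\frac\mu2\,\E\|\widehat y-f\|_p^2-\frac1{2\mu}\,\E\|a^*\phi(x,f)\|_p^2=\mu\big(\Ex(\alpha)-\epsilon_*\big).\qedhere
\end{align*}
\end{proof}

\subsection{A conservation law along the depth}\label{sec:conservation}

We use the following standard facts about the projection on a closed convex cone \cite{Moreau}. The map $\Pi$ is $1$-Lipschitz and positively homogeneous. Every $\Gamma$ is, in a unique way, the sum of an element of $\K$ and an orthogonal element of the polar cone, and the first summand is $\Pi\Gamma$. Finally,
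\[
|\Pi\Gamma|=\max_{a\in\K,\,|a|\le1}\ip{a}{\Gamma},\qquad\nabla\big(\tfrac12|\Pi\Gamma|^2\big)=\Pi\Gamma .
\]
Define
\begin{equation}\label{eq:zeta}
P_k=\Pi\Gamma_k,\qquad H_k=\tfrac12|P_k|^2,\qquad\zeta_k=\gamma\alpha_k-\delta P_k .
\end{equation}
The residual $\zeta=\zeta^\gamma(\alpha)$ vanishes exactly at the stationary points of $J^\gamma$ on $\K^L$. If $\K$ is the whole space, then $\zeta=\nabla J^\gamma(\alpha)$.

We will see that $S(\alpha)$ is close to $|P_L|$. At a stationary point, \eqref{eq:zeta} shows that the root mean square of $|P_k|$ over the layers is $\gamma\nF{\alpha}$. For the single layer $k=L$, this only gives $|P_L|\le\sqrt L\,\gamma\nF{\alpha}$, which is useless at large depth. The next lemma removes the factor $\sqrt L$ by showing that $|P_k|$ hardly depends on $k$.

\begin{lemma}\label{lem:conservation}
Assume \eqref{eq:admissible} and $1/M\le\gamma\le1$. For every $\alpha\in\B_R$,
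\[
\sum_{k=1}^{L-1}|H_{k+1}-H_k|\le\frac{M^8}{L}+2M^5\nF{\zeta}.
\]
\end{lemma}

\begin{proof}
We start from the identity
\begin{equation}\label{eq:dGamma}
\Gamma_{k+1}-\Gamma_k=\E\big[(G_k-G_{k+1})\phi_k^\top\big]-\E\big[G_k(\phi_k-\phi_{k-1})^\top\big].
\end{equation}
By Lemma \ref{lem:bounds},
\begin{equation}\label{eq:dGamma2}
|P_k|\le|\Gamma_k|\le M^2,\qquad|P_{k+1}-P_k|\le|\Gamma_{k+1}-\Gamma_k|\le\delta M^2\big(|\alpha_k|+|\alpha_{k+1}|\big).
\end{equation}

\paragraph{The increment of $\Gamma$ is a commutator}
For $a,b\in\R^{d\times q}$, define the bilinear form
\[
Q_k(a,b)=\E\big\langle G_k,\ a\,D\phi_k\,b\,\phi_k\big\rangle,\qquad|Q_k(a,b)|\le M^2|a||b| .
\]
By \eqref{eq:adjoint}, the inner product of $b$ with the first term of \eqref{eq:dGamma} is $\delta\,\E\ip{G_{k+1}}{\alpha_{k+1}D\phi_k\,b\,\phi_k}$. By \eqref{eq:increments}, it differs from $\delta Q_k(\alpha_{k+1},b)$ by at most $\delta^2M^2|\alpha_{k+1}|^2|b|$.

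For the second term, expand $\phi(x,\cdot)$ at $h_k$, use $h_k-h_{k-1}=\delta\alpha_k\phi_{k-1}$, and replace $\phi_{k-1}$ by $\phi_k$. This gives
\[
\big|\phi_k-\phi_{k-1}-\delta\,D\phi_k\,\alpha_k\phi_k\big|\le\tfrac12\delta^2M^2|\alpha_k|^2+\delta^2M|\alpha_k|^2\le\delta^2M^2|\alpha_k|^2 .
\]
Thus $\E\ip{G_k}{b(\phi_k-\phi_{k-1})}$ differs from $\delta Q_k(b,\alpha_k)$ by at most $\delta^2M^3|\alpha_k|^2|b|$. Altogether,
\begin{equation}\label{eq:commutator}
\Big|\ip{b}{\Gamma_{k+1}-\Gamma_k}-\delta\big(Q_k(\alpha_{k+1},b)-Q_k(b,\alpha_k)\big)\Big|\le\delta^2M^3\big(|\alpha_k|^2+|\alpha_{k+1}|^2\big)|b| .
\end{equation}

\paragraph{Cancellation of the leading term}
Take $b=P_k$ and substitute $\gamma\alpha_j=\delta P_j+\zeta_j$ for $j=k,k+1$:
\[
\gamma\big(Q_k(\alpha_{k+1},P_k)-Q_k(P_k,\alpha_k)\big)=\delta\,Q_k(P_{k+1}-P_k,P_k)+Q_k(\zeta_{k+1},P_k)-Q_k(P_k,\zeta_k).
\]
The right-hand side is at most $M^4\big(\delta|P_{k+1}-P_k|+|\zeta_k|+|\zeta_{k+1}|\big)$ in absolute value.

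\paragraph{Summation}
Since $\frac12|\Pi\Gamma|^2$ has a $1$-Lipschitz gradient,
\[
\big|H_{k+1}-H_k-\ip{P_k}{\Gamma_{k+1}-\Gamma_k}\big|\le\tfrac12|\Gamma_{k+1}-\Gamma_k|^2\le\delta^2M^4\big(|\alpha_k|^2+|\alpha_{k+1}|^2\big).
\]
Combining the last three estimates,
\[
|H_{k+1}-H_k|\le2\delta^2M^5\big(|\alpha_k|^2+|\alpha_{k+1}|^2\big)+\frac{\delta M^4}{\gamma}\big(\delta|P_{k+1}-P_k|+|\zeta_k|+|\zeta_{k+1}|\big).
\]
We have $\sum_k|P_{k+1}-P_k|\le2M^2R$ by \eqref{eq:dGamma2}, and $\delta\sum_k|\zeta_k|\le\nF{\zeta}$. Therefore
\[
\sum_{k=1}^{L-1}|H_{k+1}-H_k|\le\frac{4M^5R^2}{L}+\frac{2M^6R}{\gamma L}+\frac{2M^4}{\gamma}\nF{\zeta}.
\]
The claim follows from $R\le M/10$ and $1/\gamma\le M$.
\end{proof}

\begin{theorem}\label{thm:stationary}
Assume \eqref{eq:admissible} and $1/M\le\gamma\le1$. If $\alpha\in\B_R$ and $\nF{\zeta^\gamma(\alpha)}\le M^{-8}$, then
\[
S(\alpha)\le\gamma\big(1+\nF{\alpha}\big).
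\]
Under Assumption \ref{ass:target}, it follows that $\Ex(\alpha)\le\epsilon_*+\kappa\gamma(1+\nF{\alpha})$.
\end{theorem}

\begin{proof}
By \eqref{eq:zeta}, $\frac1L\sum_k|P_k|^2=\nF{\gamma\alpha-\zeta}^2$. By Lemma \ref{lem:conservation}, $H_L$ is within $3M^{-3}$ of the average of the $H_k$. Hence
\[
|P_L|\le\gamma\nF{\alpha}+M^{-8}+\sqrt6\,M^{-3/2}.
\]
Next, $S(\alpha)=|\Pi\Gamma|$ for $\Gamma=-\E[G_L\phi_L^\top]$, and \eqref{eq:increments} gives $|\Gamma-\Gamma_L|\le\delta M^2R\le M^{-5/2}$. Since $M\ge10$, the three error terms add up to at most $1/M\le\gamma$. The last statement is Lemma \ref{lem:risk}.
\end{proof}

The theorem uses only first-order stationarity. It therefore applies to saddle points as well as to local minima, and gradient descent does not need to escape from either.

\subsection{Global convergence of gradient descent}\label{sec:convergence}

Let $\xi_t=\nabla\widehat J_t(A(t))-\nabla J(A(t))$ be the sampling error. The next lemma is the usual descent estimate for projected minibatch gradients, see \cite{GLZ}. We prove it in Appendix \ref{app:descent}.

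\begin{lemma}\label{lem:descent}
Assume \eqref{eq:admissible}, $\eta\le M^{-7}$ and $\gamma=\gamma(t)\in(0,1]$. If $A(t)\in\B_{R-1}$, then the conditional expectation of $\nF{\xi_t}^2$ given the past is at most $M^4/N$, and
\[
J^\gamma(A(t+1))\le J^\gamma(A(t))-\frac\eta8\nF{\zeta^\gamma(A(t))}^2+2\eta\nF{\xi_t}^2 .
\]
\end{lemma}

Fix a horizon $T$, and let $t^*$ be the first time at which $A(t)\notin\B_{R-1}$. By Markov's inequality, the event
\begin{equation}\label{eq:event}
\Omega=\Big\{4\eta M\sum_{t<\min(T,t^*)}\nF{\xi_t}^2\le1\Big\}\qquad\text{satisfies}\qquad\mathbb P(\Omega)\ge1-\frac{4\eta TM^5}{N}.
\end{equation}
With exact gradients, $\Omega$ always occurs. We first treat a constant weight decay, with no assumption on the labels beyond boundedness.

\begin{theorem}\label{thm:constant}
Let $\gamma(t)=\gamma\in(0,1]$, $R=7\gamma^{-1/2}$ and $M=\max\{5pdRe^{2\omega R},1/\gamma\}$. Take $L\ge M^{11}$ and $\eta\le M^{-7}$. With probability at least $1-4\eta TM^5/N$, all but at most $136M^{16}/\eta$ of the iterates $t<T$ satisfy
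\[
S(A(t))\le7\sqrt\gamma .
\]
Under Assumption \ref{ass:target}, these iterates satisfy $\Ex(A(t))\le\epsilon_*+7\kappa\sqrt\gamma$.
\end{theorem}

\begin{proof}
We work on $\Omega$. By \eqref{eq:init} and Lemma \ref{lem:descent}, for $t\le\min(T,t^*)$,
\[
J^\gamma(A(t))+\frac\eta8\sum_{s<t}\nF{\zeta^\gamma(A(s))}^2\le17 .
\]
This gives $\nF{A(t)}\le6\gamma^{-1/2}\le R-1$, so $t^*>T$. It also shows that $\nF{\zeta^\gamma(A(t))}>M^{-8}$ for at most $136M^{16}/\eta$ values of $t<T$. Theorem \ref{thm:stationary} applies to all the others.
\end{proof}

For dissipative blocks this is already a polynomial guarantee. For $\omega>0$ it is exponential in $\gamma^{-1/2}$, because the weights may grow to that size. Our main result shows that a slowly decreasing weight decay keeps the weights logarithmically small, and that it controls every iterate.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{ass:net} and \ref{ass:target} hold. Let $\tau\ge1$ satisfy $\epsilon_*\le e^{-\tau}$, and set
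\[
R=\kappa(7+2\tau),\qquad M=\max\big\{5pdRe^{2\omega R},\ \kappa^2e^\tau\big\}.
\]
Take $L\ge M^{11}$, $\eta\le M^{-7}$ and an integer $T\ge\tau M^{19}/\eta$. Run \eqref{eq:gd} with
\[
\gamma(t)=\kappa^{-2}e^{-\theta(t+1)},\qquad\theta=\tau/T .
\]
Then, with probability at least $1-4\eta TM^5/N$, for all $t=0,\dots,T$,
\[
\Ex(A(t))\le2(3+\theta t)^2e^{-\theta t}\qquad\text{and}\qquad\nF{A(t)}\le2\kappa(3+\theta t).
\]
\end{theorem}

\begin{proof}
We work on $\Omega$. For $t<T$ we have $1/M\le\gamma(t)\le1$ and $\epsilon_*\le\kappa^2\gamma(t)$. Write $\Ex_t=\Ex(A(t))$ and $u_t=2\kappa(3+\theta t)$, and define
\[
\Psi_t=2\kappa^2e^{\theta t}\,\Ex_t+\nF{A(t)}^2,\qquad Z_t=\Psi_t+1-4\eta M\sum_{s<t}\nF{\xi_s}^2 .
\]
On $\Omega$, we have $\Psi_t\le Z_t$ for $t\le\min(T,t^*)$. We prove by induction on $t\le T$ that
\begin{equation}\label{eq:induction}
t<t^*\qquad\text{and}\qquad Z_t\le u_t^2 .
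\end{equation}
Both claims of the theorem then follow from $\Psi_t\le u_t^2$. For $t=0$, \eqref{eq:init} gives $Z_0\le30\kappa^2+2\le u_0^2$, and $\nF{A(0)}\le1\le R-1$.

Assume \eqref{eq:induction} for some $t<T$, and write $\gamma=\gamma(t)$ and $\zeta=\zeta^\gamma(A(t))$. By the choice of $\gamma(t)$,
\begin{align*}
\frac2\gamma\Big(\Ex_{t+1}+\frac\gamma2\nF{A(t+1)}^2\Big)&=\Psi_{t+1},\\
\frac2\gamma\Big(\Ex_t+\frac\gamma2\nF{A(t)}^2\Big)&=\Psi_t+\frac2\gamma(1-e^{-\theta})\Ex_t\le\Psi_t+\frac{2\theta}{\gamma}\Ex_t .
\end{align*}
Since $J-\Ex$ is constant and $1/\gamma\le M$, Lemma \ref{lem:descent} yields
\begin{equation}\label{eq:Z}
Z_{t+1}\le Z_t+\frac2\gamma\Big(\theta\,\Ex_t-\frac\eta8\nF{\zeta}^2\Big).
\end{equation}

\noindent\underline{Case $\nF{\zeta}>M^{-8}$}: Lemma \ref{lem:bounds} gives $\Ex_t\le M^2/2$, and $\theta\le\eta M^{-19}$. Hence the bracket in \eqref{eq:Z} is negative, and $Z_{t+1}\le u_t^2\le u_{t+1}^2$.

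\medskip
\noindent\underline{Case $\nF{\zeta}\le M^{-8}$}: Theorem \ref{thm:stationary} gives
\[
\Ex_t\le\kappa^2\gamma+\kappa\gamma(1+u_t)\le2\kappa\gamma u_t ,
\]
because $\kappa+1\le u_t$. Therefore $Z_{t+1}\le u_t^2+4\theta\kappa u_t\le(u_t+2\theta\kappa)^2=u_{t+1}^2$.

\medskip
In both cases $\nF{A(t+1)}^2\le\Psi_{t+1}\le Z_{t+1}\le u_T^2\le(R-1)^2$. Thus $t+1<t^*$, which completes the induction.
\end{proof}

\begin{remark}[Complexity]\label{rem:complexity}
Let $\epsilon,\rho\in(0,1)$ and $\tau=6+2\log(1/\epsilon)$, and suppose $\epsilon_*\le e^{-\tau}$. The function $(3+\tau)^2e^{-\tau/2}$ decreases for $\tau\ge6$, so $\Ex(A(T))\le162e^{-6}\epsilon\le\epsilon$. Moreover,
\[
M\le\operatorname{poly}(p,d,\kappa,1/\epsilon)\cdot\big(e^5/\epsilon\big)^{8\omega\kappa}.
\]
For failure probability $\rho$, the parameters $L$, $1/\eta$, $T$ and $N$ can all be taken polynomial in $M$ and $1/\rho$. They are thus polynomial in all parameters if $\omega=0$, or more generally if $\omega\kappa$ is bounded. Neither $\eta$ nor $T$ nor $N$ needs to change when the depth is increased further. We have not tried to optimize the exponents.
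\end{remark}

\begin{remark}[Optimality of the norm]
The bound $\nF{A(T)}=O(\kappa\log(1/\epsilon))$ cannot be improved in general. Take $d=q=1$, $h_0=0$, $y=1$ and $\phi(x,h)=(1-h)/\kappa$, so that Assumption \ref{ass:target} holds with $a^*=\kappa$ and $\mu=1$. If $\nF{\alpha}\le\kappa\sqrt L/2$, then
\[
1-h_L=\prod_k(1-\delta\alpha_k/\kappa)\ge e^{-2\nF{\alpha}/\kappa}.
\]
For large $L$, any weights with $\Ex(\alpha)\le\epsilon$ therefore have $\nF{\alpha}\ge\frac\kappa4\log\frac1{2\epsilon}$.
\end{remark}

\subsection{Regularity and scaling limits of the trained weights}\label{sec:limit}

It is shown in \cite{CRX} that a scaling limit of the trained weights, if it exists, has finite $2$-variation. In our setting limits exist along subsequences and are Lipschitz. The argument follows the propagation of regularity in \cite{CRX,MWSB}.

\begin{proposition}\label{prop:limit}
In the setting of Theorem \ref{thm:constant} or \ref{thm:main}, let $A(0)=0$. On the event $\Omega$, for all $t\le T$ and all $k$,
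\[
L^{1/2}|A_k(t)|\le M^3,\qquad L^{1/2}|A_{k+1}(t)-A_k(t)|\le2M^6/L .
\]
In particular, with exact gradients, the functions $s\mapsto L^{1/2}A_{\lceil Ls\rceil}(T)$ on $(0,1]$ converge uniformly along a subsequence of any sequence $L\to\infty$, and every limit is $2M^6$-Lipschitz.
\end{proposition}

\begin{proof}
The iterates lie in $\B_R$, and \eqref{eq:dGamma2} also holds for the minibatch versions of $\Gamma_k$. Let $m_t=\max_k|A_k(t)|$ and $v_t=\max_k|A_{k+1}(t)-A_k(t)|$. Since $\Pi$ is $1$-Lipschitz and $\gamma(t)\ge1/M$,
\[
m_{t+1}\le(1-\eta/M)\,m_t+\eta\delta M^2,\qquad v_{t+1}\le(1-\eta/M)\,v_t+2\eta\delta^2M^2m_t .
\]
By induction, $m_t\le\delta M^3$ and $v_t\le2\delta^3M^6$. The last claim follows from the Arzel\`a--Ascoli theorem, applied to the piecewise linear interpolations.
\end{proof}

\section{Examples}\label{sec:examples}

In this section $h_0=0$, $A(0)=0$, $|y|\le1$ and $x\in\R^n$, and the law of $x$ is otherwise arbitrary on the stated domain. We say that a class of targets is \emph{learned at cost $C$} if the following holds. There is a choice of the network and of the parameters of \eqref{eq:gd}, depending only on the quantities that appear in $C$, such that $\Ex(A(T))\le\epsilon$ with probability at least $0.99$ for every target in the class, and $L$, $T$, $N$ are at most $C$.

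\subsection{Equilibrium networks}

Let $\sigma\in C^2(\R)$ satisfy $\sigma(0)=0$, $|\sigma'|\le1$ and $|\sigma''|\le1$, for instance $\sigma=\tanh$. Suppose that $|x|\le1$ and that the regression function is an equilibrium network \cite{BKK}:
\begin{equation}\label{eq:deq}
f(x)=W^*\sigma(f(x))+V^*x+b^*,\qquad\|W^*\|_\op\le1-\mu,\quad|(b^*,V^*)|\le B,
\end{equation}
where $B\ge1$. The labels may be noisy, and we use the mean-squared error. For a scale $s\in(0,1]$, let $\phi(x,h)=\frac12(1,x,sh,s\sigma(h))$, and write $a=(b,V,C,W)$ for the corresponding blocks of a weight matrix.

\begin{corollary}\label{cor:deq}\
\begin{itemize}
\item[(i)] With $s=1$ and $\K=\{a:\lambda_{\max}(\frac12(C+C^\top))+\|W\|_\op\le0\}$, the targets \eqref{eq:deq} are learned at cost $\operatorname{poly}(d,B,1/\mu,1/\epsilon)$.
\item[(ii)] Let $\mathcal W$ be a linear space of $d\times d$ matrices that contains $I$, and let $m\le d$ be such that $\|W\|_\op\le\sqrt{m/d}\,|W|$ on $\mathcal W$. With $s=1/B$ and $\K=\{a:C,W\in\mathcal W\}$, the targets \eqref{eq:deq} with $W^*\in\mathcal W$ are learned at cost $\operatorname{poly}(d,B,1/\mu)\,(2/\epsilon)^{O(\sqrt m/\mu)}$.
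\end{itemize}
\end{corollary}

\begin{proof}
Assumption \ref{ass:net}(i) is immediate. The matrix $a^*=2(b^*,V^*,-I/s,W^*/s)$ lies in $\K$, satisfies \eqref{eq:monotone} and has $\epsilon_*=0$. In both cases we may take $\kappa=2B\sqrt{3d}/\mu$. Note that $aD\phi=\frac s2\big(C+W\operatorname{diag}\sigma'(h)\big)$. In case (i), its symmetric part is negative semidefinite, so $\omega=0$. In case (ii), $\|aD\phi\|_\op\le s\sqrt{m/d}\,|a|$, so we may take $\omega=s\sqrt{m/d}$ and $\omega\kappa=2\sqrt{3m}/\mu$. We conclude by Remark \ref{rem:complexity}.
\end{proof}

The projection in (i) clips eigenvalues and singular values at a common level, which is found by a one-dimensional convex minimization. Part (i) also covers feedforward networks of any depth $L_*$ whose hidden weight matrices have operator norm at most $1$, when $f$ lists their preactivations. In that case $W^*$ is a block shift. The inequality $\sum_jz_jz_{j+1}\le\cos(\pi/(L_*+1))\sum_jz_j^2$ on $\R^{L_*}$ then gives \eqref{eq:monotone} with $\mu=2/(L_*+1)^2$.

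In (ii) there is no inequality constraint. Taking all matrices gives $m=d$, and then \eqref{eq:gd} is ordinary stochastic gradient descent with weight decay. Taking circular convolutions with a filter of $m$ entries gives an exponent that does not depend on the dimension $d$ of the signal.

\subsection{Linear systems with input-dependent coefficients}

Let $x\in[0,1]^n$, and suppose that the regression function solves
\begin{equation}\label{eq:linear}
\Big(\sum_{i=1}^nx_iK_i\Big)f(x)=b^*,\qquad K_i\succeq0,\qquad\sum_{i=1}^nx_iK_i\succeq\mu I\ \text{ almost surely}.
\end{equation}
The data $b^*,K_1,\dots,K_n$ are unknown and have joint norm at most $B$. This covers the map from the coefficient $c$ to the solution $u$ of a discretized equation $-\nabla\cdot(c\nabla u)=g$, on an unknown mesh.

\begin{corollary}
With $p=2$, $\phi(x,h)=n^{-1/2}(1,x_1h,\dots,x_nh)$ and $\K=\{(b,C_1,\dots,C_n):C_i+C_i^\top\preceq0\}$, the targets \eqref{eq:linear} are learned from noisy labels at cost $\operatorname{poly}(n,d,B,1/\mu,1/\epsilon)$.
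\end{corollary}

\begin{proof}
Since $aD\phi=n^{-1/2}\sum_ix_iC_i$ and $x_i\ge0$, Assumption \ref{ass:net} holds with $r=2$ and $\omega=0$. Assumption \ref{ass:target} holds with $a^*=\sqrt n\,(b^*,-K_1,\dots,-K_n)$ and $\epsilon_*=0$.
\end{proof}

\subsection{Bellman equations and circuits}

Contractions in the maximum norm are the reason for allowing $p>2$. Let $d$ be even, and let $\operatorname{Max}(h)\in\R^{d/2}$ have entries $\max(h_{2j-1},h_{2j})$. Suppose that $x\in[-1,1]^n$ and $y=f(x)$, where
\begin{equation}\label{eq:bellman}
f(x)=W^*\operatorname{Max}(f(x))+V^*x+b^*,\qquad\|W^*\|_{\infty\to\infty}\le1-\nu,\quad|(b^*,V^*)|\le B .
\end{equation}
This includes the optimal action values of a Markov decision process with two actions, unknown transitions, discount factor $1-\nu$ and rewards affine in $x$. The network below is an untied relative of the value iteration networks of \cite{TWTLA}.

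Let $\operatorname{Max}_\beta(h)$ have entries $\beta^{-1}\log(e^{\beta h_{2j-1}}+e^{\beta h_{2j}})$. With $\beta\ge1$ and $c=\beta\sqrt{1+n+d}$, set
\[
\phi(x,h)=\frac1c\big(1,x,h,\operatorname{Max}_\beta(h)\big),\qquad\K=\Big\{(b,V,C,W):C_{ii}+\sum_{j\ne i}|C_{ij}|+\sum_j|W_{ij}|\le0\ \ \forall i\Big\}.
\]
The projection on $\K$ acts row by row and is computed by sorting.

\begin{corollary}\label{cor:bellman}
With $p=\max(2,2\nu^{-1}\log d)$ and $\beta=3e^3/(\nu\epsilon)$, the targets \eqref{eq:bellman} are learned at cost $\operatorname{poly}(n,d,B,1/\nu,1/\epsilon)$.
\end{corollary}

\begin{proof}
The rows of $D\operatorname{Max}_\beta$ are probability vectors with disjoint supports, and each is $\beta/2$-Lipschitz in $h$. This gives Assumption \ref{ass:net}(i). For $a\in\K$ with $|a|\le1$, row $i$ of $I+aD\phi$ has $\ell_1$ norm at most
\[
1+c^{-1}\Big(C_{ii}+\sum_{j\ne i}|C_{ij}|+\sum_j|W_{ij}|\Big)\le1 .
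\]
Hence (iv) holds with $r=\infty$ and $\omega=0$.

Take $a^*=c\,(b^*,V^*,-I,W^*)\in\K$. The map $h\mapsto h+a^*\phi(x,h)$ is $(1-\nu)$-Lipschitz for $\|\cdot\|_\infty$. Its Lipschitz constant for $\|\cdot\|_p$ is therefore at most $d^{1/p}(1-\nu)\le e^{-\nu/2}\le1-\nu/3$, and \eqref{eq:monotone} holds with $\mu=\nu/3$. Finally, $\|\operatorname{Max}_\beta(h)-\operatorname{Max}(h)\|_\infty\le\beta^{-1}\log2$, so
\[
\epsilon_*\le\frac{9e(\log2)^2}{2\nu^2\beta^2}\le e^{-6}\epsilon^2 .
\]
Remark \ref{rem:complexity} applies.
\end{proof}

Boolean circuits are the acyclic case of \eqref{eq:bellman}. Consider a circuit on $\{\pm1\}^n$ with $m$ NOR gates $(z,z')\mapsto-\max(z,z')$, listed in topological order. Let $z_{2j-1}(x)$ and $z_{2j}(x)$ be the values of the two wires that enter gate $j$. Following the idea in \cite{Daniely}, we use the wires as labels. With $d=2m$ and $\lambda=1-1/d$, set
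\[
(y_{2j-1},y_{2j})=d^{-1/2}\lambda^j\,(z_{2j-1},z_{2j}),\qquad j=1,\dots,m .
\]

\begin{corollary}\label{cor:circuits}
For every $n$, $m$ and $\epsilon$, there are a network and a training schedule, of size $\operatorname{poly}(n,m,1/\epsilon)$, with the following property. For every circuit with $m$ gates and every input distribution, with probability at least $0.99$ the trained network satisfies $\operatorname{sign}\widehat y=z(x)$ on a set of inputs of probability at least $1-\epsilon$.
\end{corollary}

\begin{proof}
A label that enters gate $j$ equals either $d^{-1/2}\lambda^jx_i$ for some input bit $i$, or $-\lambda^{j-i}\max(y_{2i-1},y_{2i})$ for some gate $i<j$. Thus \eqref{eq:bellman} holds with $\nu=1/d$ and $B=1$. Since $\lambda^m\ge1/2$, a wrong sign forces $\|\widehat y-y\|_p\ge1/(2\sqrt d)$. This has probability at most $8d\,\Ex(A(T))$, so it suffices to apply Corollary \ref{cor:bellman} with accuracy $\epsilon/(8d)$.
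\end{proof}

The network never receives the true value of an internal wire as an input, since the labels enter only through the final loss. Some supervision of this kind is needed: learning circuits from their output alone is hard under standard cryptographic assumptions \cite{KV}. Daniely \cite{Daniely} allows more general gates than we do, with layerwise training.

These guarantees are out of reach of regression on fixed features. The $2^n$ parities are orthonormal under the uniform distribution, and each is computed by $O(n)$ gates. By Bessel's inequality, a space of dimension $k$ approximates at most $2k$ of them to squared error $1/2$.

\section{Conclusion}

With weight decay, the gradient of a very deep residual network has almost the same size in every layer at any approximately stationary point. This makes the last layer a certificate of optimality, and it yields global convergence and generalization for end-to-end training on fixed-point targets.

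The result has three limitations. First, the polynomial bounds have large exponents, and for unconstrained blocks they require $\omega\kappa$ to be bounded. The only source of that restriction is the a priori bound on the Jacobians in Lemma \ref{lem:bounds}, and we do not know whether exploding gradients actually occur along the path. Second, the labels must contain every coordinate of the fixed point. Third, our examples rely on blocks that read the input. For networks that see $x$ only through $h_0$, as in \cite{CRX}, Theorem \ref{thm:constant} still bounds $S$, but this need not imply a small risk. We leave global convergence for such networks open.

\appendix

\section{Bounds on the forward and backward passes}\label{app:bounds}

This section proves Lemma \ref{lem:bounds}. We first record two properties of the loss. With $p'\le2$ the conjugate exponent of $p$,
\[
|\nabla\ell(z)|\le\|\nabla\ell(z)\|_{p'}=\|z\|_p\le|z| .
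\]
For $z\ne0$, convexity and direct differentiation give
\[
0\preceq\nabla^2\ell(z)\preceq(p-1)\operatorname{diag}\big(|z_i|^{p-2}/\|z\|_p^{p-2}\big)\preceq(p-1)I .
\]
Hence $\nabla\ell$ is $p$-Lipschitz for the Euclidean norm.

\paragraph{Size of the states}
Let $\alpha\in\B_R$ and $\Phi_k(h)=h+\delta\alpha_k\phi(x,h)$. Since $\delta|\alpha_k|\le1$, Assumption \ref{ass:net}(iv) gives
\[
\|D\Phi_k(h)\|_{r\to r}\le\lambda_k:=\exp\big(\omega\delta|\alpha_k|+\delta^2|\alpha_k|^2\big)\qquad\text{for all }h .
\]
Any product of distinct $\lambda_k$ is at most $\exp(\omega R+\delta^2R^2)$. Set $\Lambda=\sqrt d\,\exp(\omega R+\delta^2R^2)$, so that $1\le\Lambda^2\le2de^{2\omega R}$. As $\|v\|_r\le|v|\le\sqrt d\,\|v\|_r$, any product of the Jacobians of consecutive layers has Euclidean operator norm at most $\Lambda$. The same holds for its transpose.

We have $\|\Phi_k(0)\|_r\le\delta|\alpha_k|$, and so $\|h_k\|_r\le\lambda_k\|h_{k-1}\|_r+\delta|\alpha_k|$. This gives $|h_k|\le\Lambda(1+R)$. Therefore $|\phi_k|$ and $|h_L-y|$ are at most $3\Lambda R$, and
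\[
|G_k|\le\Lambda|G_L|\le3\Lambda^2R\le6dRe^{2\omega R}\le M .
\]
In particular $\Lambda\le3\Lambda R\le M$. The bounds \eqref{eq:increments} now follow from \eqref{eq:net}, \eqref{eq:adjoint} and $\|D\phi\|_\op\le1$.

\paragraph{Lipschitz continuity of the gradient}
Let $\alpha,\alpha'\in\B_R$ and $\Delta=\nF{\alpha-\alpha'}$. Primes denote quantities computed with $\alpha'$. From
\[
h_k-h_k'=\Phi_k(h_{k-1})-\Phi_k(h_{k-1}')+\delta(\alpha_k-\alpha_k')\phi_{k-1}'
\]
we get $|h_k-h_k'|\le\Lambda M\Delta\le M^2\Delta$. Next,
\[
G_{k-1}-G_{k-1}'=D\Phi_k(h_{k-1})^\top(G_k-G_k')+\delta\big(\alpha_kD\phi_{k-1}-\alpha_k'D\phi_{k-1}'\big)^\top G_k' .
\]
The last term has norm at most $\delta M(|\alpha_k-\alpha_k'|+|\alpha_k'|M^2\Delta)$, and $|G_L-G_L'|\le pM^2\Delta$. Unrolling the recursion,
\[
|G_k-G_k'|\le\Lambda\big(pM^2+M+RM^3\big)\Delta\le M^5\Delta ,
\]
where we used $\Lambda,p\le M$ and $10\le10R\le M$. Thus $|\Gamma_k-\Gamma_k'|\le(M^6+M^3)\Delta\le2M^6\Delta$. Since $\nabla_{\alpha_k}J=-\delta\Gamma_k$ and $L\delta^2=1$, we obtain $\nF{\nabla J(\alpha)-\nabla J(\alpha')}\le2M^6\Delta$. \qed

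\section{One step of gradient descent}\label{app:descent}

This section proves Lemma \ref{lem:descent}. Write $A=A(t)$, $A^+=A(t+1)$, $\xi=\xi_t$, $\zeta=\zeta^\gamma(A)$ and $v=(A-A^+)/\eta$.

By Lemma \ref{lem:bounds}, the gradient of the loss of one sample has norm at most $\delta\sqrt L\,M^2=M^2$. This gives the variance bound. It also gives $\nF{A^+-A}\le\eta(M^2+\gamma R)\le1$, so $A^+\in\B_R$.

The variational characterization of the projection, tested at $A\in\K^L$, reads $\nF{v}^2\le\ip{\nabla J^\gamma(A)+\xi}{v}$. On the convex set $\B_R$, the gradient $\nabla J^\gamma$ is Lipschitz with constant $3M^6\le1/\eta$. Hence
\begin{equation}\label{eq:step}
J^\gamma(A^+)\le J^\gamma(A)-\eta\ip{\nabla J^\gamma(A)}{v}+\frac\eta2\nF{v}^2\le J^\gamma(A)-\frac\eta4\nF{v}^2+\eta\nF{\xi}^2 .
\end{equation}

It remains to compare $v$ with $\zeta$. Keep $\Gamma_k=\Gamma_k(A)$ fixed, and consider the map
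\[
\Theta_k(z)=\Pi\big((1-\eta\gamma)z+\eta\delta\Gamma_k\big),
\]
which is a $(1-\eta\gamma)$-contraction. Its fixed point is $z_k=\delta P_k/\gamma$. Indeed,
\[
(1-\eta\gamma)z_k+\eta\delta\Gamma_k=z_k+\eta\delta(\Gamma_k-P_k)
\]
is the sum of $z_k\in\K$ and an orthogonal element of the polar cone. It follows that
\[
|A_k-\Theta_k(A_k)|\ge\eta\gamma\,|A_k-z_k|=\eta|\zeta_k| .
\]
Also, $A_k^+$ differs from $\Theta_k(A_k)$ by at most $\eta$ times the norm of the $k$-th block of $\xi$. Therefore $\nF{\zeta}\le\nF{v}+\nF{\xi}$, and $\nF{v}^2\ge\frac12\nF{\zeta}^2-\nF{\xi}^2$. Inserting this in \eqref{eq:step} proves the lemma. \qed

\end{document}
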